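# Curvature and Memory in Concave Surrogates for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies when all stages of an optimal dynamic treatment regime can be learned by one concave maximization. A surrogate objective is Fisher consistent if its near-maximizers always yield near-optimal regimes. Existing work states that no smooth, strictly concave surrogate has this property, and suspects that no concave surrogate does. We determine how much curvature and smoothness consistency allows. For every horizon, we construct a consistent surrogate that is strongly concave, has a Lipschitz gradient, and has condition number arbitrarily close to one. Its maximizer recovers the normalized optimal treatment contrasts at almost every history, up to an arbitrarily small relative error. For two stages we also give an infinitely differentiable, strictly concave, consistent surrogate, which refutes the existing impossibility theorem as stated. Both results are sharp: a consistent concave surrogate cannot be real analytic, and it cannot be both strongly concave and twice continuously differentiable. Finally, we prove that memory is necessary. If the scores see only the current state of a Markov decision process, then no coercive concave surrogate is consistent, whatever its dimension and decoding rule.

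## I. Introduction

A dynamic treatment regime chooses a sequence of actions from the information accumulated so far. Optimal regimes can be estimated by modeling value functions or their contrasts backward in time [1], [2]. Direct search avoids these models by treating the importance-weighted value as a classification objective [3], [4]. That objective is discontinuous, so it is replaced by a surrogate. With one stage, familiar concave surrogates are Fisher consistent, meaning that maximizing them produces an optimal rule [5].

Several stages are harder. Zhao et al. [4] proposed a concave hinge surrogate that trains all stages at once. Laha et al. [6] showed that it is inconsistent. Their Theorem 1 states that every sufficiently smooth, strictly concave surrogate that is bounded above is inconsistent too. They ask whether any concave surrogate can be consistent, and suspect that none is. Further negative results for multiple treatments appear in [7]. Both works therefore turn to nonconcave surrogates, whose statistical guarantees assume that the optimization error is small.

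This setting has a parallel in safe reinforcement learning. Chen, Subramanian and Paternain [8] differentiate the probability that an entire trajectory stays in a safe set. They write the event as a product of indicators, split the product into past and future, and observe that the future factor matters only through its conditional expectation. Section II shows that the value of a regime is a probability of the same kind. We replace the discontinuous future factor by a Lipschitz function with the same conditional expectation. Such a function can be a partial derivative of a smooth, strongly concave surrogate.

Section III proves two obstructions, and Section IV gives the constructions. For concave surrogates that are bounded above, with horizon $T\ge2$, the outcome is as follows.

| Class of surrogates | Contains a consistent one? |
|---|---|
| Strongly concave with Lipschitz gradient | Yes, for every $T$ (Theorem 4) |
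| Strongly concave and $C^2$ | No (Theorem 1) |
| Strictly concave and $C^\infty$ | Yes, for $T=2$ (Corollary 1) |
| Real analytic | No (Theorem 1) |
| Any regularity, scores restricted to the Markov state | No (Theorem 2) |

Section V derives regret bounds and treats more than two actions. Section VI solves an example from [6] exactly, and Section VII concludes.

## II. Problem Formulation

A trajectory is a sequence $(H_1,A_1,\dots,H_T,A_T,H_{T+1})$ with actions $A_t\in\{\pm1\}$. The history $H_{t+1}$ contains $H_t$, $A_t$ and any new observations. The total outcome $Y>0$ is an integrable function of $H_{T+1}$. Data follow a law $\mathbb P_0$ whose action probabilities $\mu_t(a\mid H_t)$ are known and bounded away from zero.

Measurable scores $f=(f_1,\dots,f_T)$ define the regime $d_t=\operatorname{sgn}f_t(H_t)$, where either action may be taken if the score is zero. Elsewhere we use $\operatorname{sgn}0=0$. Under the usual identifiability conditions [4], [6], the expected outcome of this regime is
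$$
\mathbb E_0\Big[W\prod_{t=1}^T\mathbf 1(A_t=d_t)\Big],\qquad W=\frac{Y}{\prod_t\mu_t(A_t\mid H_t)}.
$$
Let $\mathbb P$ be the law with density $W/\mathbb E_0W$ with respect to $\mathbb P_0$, and let $\mathbb E$ denote its expectation. Up to the constant $\mathbb E_0W$, the expected outcome equals
$$
V(f)=\mathbb P\Big(\bigcap_{t=1}^T\{A_t=d_t\}\Big).\tag{1}
$$
This is the probability that the trajectory never leaves the set on which it agrees with the regime.

A *surrogate* is a continuous function $\psi:\mathbb R^T\to\mathbb R$ that is bounded above. It replaces (1) by
$$
V_\psi(f)=\mathbb E\,\psi(U),\qquad U_t=A_tf_t(H_t).
$$
Write $V^\star$ and $V_\psi^\star$ for the suprema over all scores.

**Definition 1** ([6]). The surrogate $\psi$ is *Fisher consistent* if, in every such problem, $V_\psi(f^n)\to V_\psi^\star$ implies $V(f^n)\to V^\star$.

Following [8], split the indicator of the event in (1) into
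$$
G_t^c=\prod_{s\le t}\mathbf 1(A_s=d_s),\qquad G_{t+1}=\prod_{s>t}\mathbf 1(A_s=d_s).
$$
Starting from $M_{T+1}=1$, define
$$
\Delta_t=\mathbb E[A_tM_{t+1}\mid H_t],\qquad M_t=\tfrac12\mathbb E[M_{t+1}\mid H_t]+\tfrac12|\Delta_t|.\tag{2}
$$
Since $\mathbf 1(A_t=d_t)=(1+A_td_t)/2$, we have
$$
\mathbb E[\mathbf 1(A_t=d_t)M_{t+1}\mid H_t]=M_t-|\Delta_t|\mathbf 1(d_t\Delta_t<0).
$$
Multiplying by $G^c_{t-1}$ and telescoping shows that $V^\star=\mathbb EM_1$ and
$$
V^\star-V(f)=\sum_{t=1}^T\mathbb E\big[G_{t-1}^c\,|\Delta_t|\,\mathbf 1(d_t\Delta_t<0)\big].\tag{3}
$$
Thus $M_t$ is the largest attainable conditional probability of agreement from stage $t$ onward. The quantity $\Delta_t$ is the usual optimal treatment contrast divided by a positive function of $H_t$. The absolute value in (2) causes both obstructions in the next section.

## III. Properties of Consistent Concave Surrogates

Our first result limits the regularity of a consistent surrogate.

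**Theorem 1.** *Let $T\ge2$, and let $\psi$ be concave and Fisher consistent. If $\psi$ is $C^2$, then $\partial_{22}\psi(0)=0$, so $\psi$ is not strongly concave. Moreover, $\psi$ is not real analytic.*

*Proof.* We use problems without covariates in which $A_3,\dots,A_T$ are independent fair signs. By Jensen's inequality, zero scores are optimal at those stages, so we may assume $T=2$.

Let $\mathbb P(A_1=a,A_2=b)$ be proportional to $w_{ab}>0$. Any such weights arise from fair random actions with outcome $Y=w_{A_1A_2}$. Up to a constant factor, the objective is
$$
\sum_{a,b}w_{ab}\,\psi(ax,by_a),
$$
where $x,y_+,y_-$ are the three scores. Suppose a stationary point has $x=0$. Replacing $x$ by $\pm1/n$ gives maximizing sequences that choose either first action. Consistency then forces
$$
\max_bw_{+b}=\max_bw_{-b}.\tag{4}
$$

Let $\psi$ be $C^2$, and put $g_i(v)=\partial_i\psi(0,v)$. If $g_1(0)=0$, the origin is stationary for $w_{+\cdot}=(2,2)$ and $w_{-\cdot}=(1,1)$. If $g_2(0)=0$, it is stationary for $w_{+\cdot}=(3,1)$ and $w_{-\cdot}=(2,2)$. Both contradict (4). For small $y$ we may therefore define
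$$
q(y)=\frac{g_2(-y)-g_2(y)}{g_2(-y)+g_2(y)},\qquad
r(y)=\frac{(1+q(y))g_1(y)+(1-q(y))g_1(-y)}{2g_1(0)}.
$$
The weights $w_{+b}=1+bq(y)$ and $w_{-b}=r(y)$ are positive, and they make $(x,y_+,y_-)=(0,y,0)$ stationary. Hence (4) gives
$$
r(y)=1+|q(y)|.
$$
Both $r$ and $q$ are differentiable, and $q(0)=0$. It follows that $0=q'(0)=-g_2'(0)/g_2(0)$, which proves the first claim.

Now suppose $\psi$ is analytic. Since $g_2$ is monotone, $q$ does not change sign for small $y>0$. So one of the identities $r-1=\pm q$ holds there, and by analyticity it holds near zero. As $r$ is even and $q$ is odd, $q$ vanishes near zero. The monotone function $g_2$ is then constant near zero, and hence everywhere. This constant is nonzero, contradicting that $\psi$ is bounded above. ∎

The second obstruction concerns memory. Consider a two-stage Markov decision process (MDP) with
$$
S_2\sim P(\cdot\mid S_1,A_1),\qquad Y=r_1(S_1,A_1,S_2)+r_2(S_2,A_2),
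$$
observed under fair random actions. Some optimal regime depends only on the current state, so it is natural to restrict the scores in the same way. We allow vector scores $f_t(S_t)\in\mathbb R^{n_t}$ and the more general objective
$$
\mathbb E\,\psi\big(f_1(S_1),f_2(S_2);A_1,A_2\big).\tag{5}
$$
Call $\psi$ *coercive* if $\sum_{a,b}\psi(x,y_a;a,b)\to-\infty$ as $\|(x,y_+,y_-)\|\to\infty$.

**Theorem 2.** *Let $n_1,n_2$ be arbitrary. Suppose that each $\psi(\cdot,\cdot;a,b)$ is finite, concave and bounded above, and that $\psi$ is coercive. Then there is an MDP with two initial states, countably many second states and bounded positive rewards such that:*

1. *the two initial states have opposite, unique optimal actions;*
2. *some maximizer of (5) gives them the same score.*

*Consequently, no rule for decoding scores into actions makes (5) consistent.*

*Proof.* See Appendix A. ∎

For scalar scores decoded by their signs, coercivity is no restriction. If it fails, the sum is nondecreasing along some nonzero direction. So is each of its terms, because they are concave and bounded above. In a problem without covariates, pushing a maximizing sequence along this direction fixes the sign of one score regardless of the outcomes, which rules out consistency. The suspicion of [6] is therefore correct for Markov scores.

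Loss of recall is known to make decision problems computationally hard [9]. Theorem 2 has a different cause, since forgetting the past loses nothing in an MDP. Its proof perturbs a distribution while keeping a maximizer fixed, a method used in [10] to bound the dimension of convex surrogates. We next show what becomes possible when the scores keep the history.

## IV. Strongly Concave Surrogates

With one stage, consistency of a concave surrogate is decided by its derivative at zero [5]. With several stages, the correct action is the sign of $\Delta_t=\mathbb E[A_tG_{t+1}\mid H_t]$, where $G_{t+1}$ is evaluated at an optimal regime. We would therefore like $\partial_t\psi$ to be proportional to $G_{t+1}$ on the hyperplane $u_t=0$. A continuous gradient cannot satisfy this, because $G_{t+1}$ jumps.

As in the actor-critic gradient of [8], however, only the conditional expectation of $G_{t+1}$ matters. At a maximizer, each $A_s\partial_s\psi(U)$ has conditional mean zero, and we can subtract multiples of these terms to cancel the jumps. Given constants $c_t>0$, define $m_{T+1}=1$ and
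$$
m_t(u)=\frac{1+\operatorname{sgn}u_t}{2}\,m_{t+1}(u)-\frac{\operatorname{sgn}u_t}{2c_t}\,\partial_t\psi(u).\tag{6}
$$
When no coordinate vanishes, unrolling (6) gives the product of the indicators from stage $t$ onward, minus a sum of gradient terms. Each term is weighted by the product of the indicators between stage $t$ and its own stage.

**Definition 2.** A differentiable surrogate is *balanced*, with constants $c_1,\dots,c_T$, if for every $t$
$$
\partial_t\psi(u)=c_t\,m_{t+1}(u)\quad\text{whenever }u_t=0.\tag{7}
$$

Condition (7) does not involve the data distribution. The following theorem shows that it suffices for consistency.

**Theorem 3.** *Let $\psi$ be balanced and strictly concave, with an $L$-Lipschitz gradient. Suppose $\psi(u)\le C-\|u\|^2/C$ for some $C>0$. Then $\psi$ is Fisher consistent, and $V_\psi$ has a maximizer $f^\star$ with $\operatorname{sgn}f_t^\star=\operatorname{sgn}\Delta_t$ almost surely for every $t$. If $\psi$ is $\ell$-strongly concave, then also*
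$$
\frac{c_t|\Delta_t|}{L}\le|f_t^\star|\le\frac{c_t|\Delta_t|}{\ell}\quad\text{almost surely.}\tag{8}
$$

*Proof.* The functional $V_\psi$ is concave, continuous and coercive on the Hilbert space of square-integrable scores, and equals $-\infty$ outside it. It therefore attains its maximum, also when some initial scores are held fixed. Call a square-integrable $f$ *$t$-stationary* if
$$
\mathbb E[A_s\partial_s\psi(U)\mid H_s]=0\quad\text{for all }s\ge t.\tag{9}
$$
Maximizing over $f_t,\dots,f_T$ produces a $t$-stationary $f$.

We prove by backward induction that every $t$-stationary $f$ satisfies
$$
\operatorname{sgn}f_t=\operatorname{sgn}\Delta_t,\qquad \mathbb E[m_t(U)\mid H_t]=M_t.\tag{10}
$$
The induction starts from the second identity at $t=T+1$, which is trivial. Each $m_t$ grows at most linearly, so the expectations exist.

Let $f$ be $t$-stationary. Form $\tilde f$ by keeping $f_1,\dots,f_{t-1}$, setting $\tilde f_t=0$, and maximizing over the later scores. Write $\tilde U_s=A_s\tilde f_s$. Both $f$ and $\tilde f$ are $(t+1)$-stationary. Applying (7) and the induction hypothesis to $\tilde f$, and (9) to $f$, gives
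$$
\mathbb E\big[A_t\big(\partial_t\psi(\tilde U)-\partial_t\psi(U)\big)\mid H_t\big]=c_t\mathbb E[A_tM_{t+1}\mid H_t]=c_t\Delta_t.\tag{11}
$$
Consider
$$
Z=\langle\nabla\psi(\tilde U)-\nabla\psi(U),\,U-\tilde U\rangle .
$$
Its terms with $s<t$ vanish. Those with $s>t$ have conditional mean zero by (9). Hence
$$
\mathbb E[Z\mid H_t]=c_t\Delta_tf_t.\tag{12}
$$
Strict concavity gives $Z>0$ wherever $f_t\ne0$, so $\Delta_tf_t>0$ there. Co-coercivity [11, Thm. 2.1.5] gives $Z\ge\|\nabla\psi(\tilde U)-\nabla\psi(U)\|^2/L$. Together with (11), (12) and Jensen's inequality, this yields
$$
c_t\Delta_tf_t\ge c_t^2\Delta_t^2/L.
$$
In particular $\Delta_t=0$ wherever $f_t=0$. This proves the sign identity and the lower bound in (8). Under strong concavity we have $Z\ge\ell f_t^2$, and (12) gives the upper bound.

Since $\operatorname{sgn}U_t=A_t\operatorname{sgn}f_t$, the last term of (6) has conditional mean zero by (9). The induction hypothesis for $f$ now gives
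$$
\mathbb E[m_t(U)\mid H_t]=\mathbb E\Big[\frac{1+A_t\operatorname{sgn}\Delta_t}{2}\,M_{t+1}\,\Big|\,H_t\Big]=M_t.
$$
This completes the induction. A global maximizer $f^\star$ is $t$-stationary for every $t$, so it has the stated properties.

It remains to prove consistency. By (9),
$$
V_\psi^\star-V_\psi(f)=\mathbb E\,B(U),\qquad B(u)=\psi(U^\star)+\langle\nabla\psi(U^\star),u-U^\star\rangle-\psi(u).\tag{13}
$$
The random function $B$ is convex and nonnegative, and vanishes only at $U^\star$. If $V_\psi(f^n)\to V_\psi^\star$, every subsequence has a further subsequence along which $B(U^n)\to0$ almost surely. Along it $U^n\to U^\star$ almost surely. The sign identity and dominated convergence show that (3) tends to zero. ∎

For two stages, balanced surrogates can be written explicitly. Let $\varphi$ be convex and differentiable, with $\varphi=0$ on $(-\infty,0]$, and set
$$
\psi_\varphi(u,v)=u+2v-\tfrac12u^2-\varphi(v)-\varphi(-v)-\varphi(v-u)-\varphi(-v-u).\tag{14}
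$$

**Corollary 1.** *The surrogate (14) is Fisher consistent in both of the following cases.*

1. *For $\varphi(z)=\frac12\max(z,0)^2$. It is then $1$-strongly concave with a $3$-Lipschitz gradient.*
2. *For $\varphi''(z)=e^{-1/z}$ on $z>0$. It is then $C^\infty$, strictly concave and bounded above.*

*Proof.* Take $c_1=c_2=2$. We have $\partial_2\psi_\varphi(u,0)=2$, which is (7) for $t=2$. Next, $\partial_2\psi_\varphi(0,v)=2-2\operatorname{sgn}(v)\varphi'(|v|)$, so (6) gives
$$
2m_2(0,v)=1+\varphi'(|v|)=\partial_1\psi_\varphi(0,v).
$$
This is (7) for $t=1$.

In the first case, $\psi_\varphi$ is $C^1$ and piecewise quadratic, with Hessian between $-3I$ and $-I$. In the second case, $0\le\varphi''\le1$, and $\varphi(v)+\varphi(-v)$ is strictly convex with quadratic growth. Theorem 3 applies to both. ∎

Theorem 1 of [6] asserts inconsistency for every closed, strictly concave $\psi$ that is bounded above, is $C^2$, and has a $C^1$ mixed partial derivative. The second surrogate meets all these hypotheses, so that statement is false as written. Our Theorem 1 shows that, for finite $\psi$, it becomes true under the added hypothesis $\partial_{22}\psi(0)<0$.

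For longer horizons the conditions (7) are coupled, because a term added to balance one stage changes the functions $m_t$ at the others. The next theorem resolves this by a recursion that stops after $T$ steps.

**Theorem 4.** *For every $T$ and every $\eta\in(0,1)$, there is a balanced surrogate that is $(1-\eta)$-strongly concave and has a $(1+\eta)$-Lipschitz gradient. It is Fisher consistent, and its maximizer satisfies*
$$
|f_t^\star/c_t-\Delta_t|\le\frac{\eta}{1-\eta}\,|\Delta_t|\quad\text{almost surely, for every }t.
$$

*Proof.* Let $\mathcal E_t$ and $K$ be the extension operators and the constant of Lemma 1 in Appendix B. Set
$$
\epsilon=\min\{1/3,\ \eta/(4KT)\},\qquad c_t=\epsilon^{T-t}.
$$
Let $\mathcal C$ consist of the functions $\psi=-\frac12\|u\|^2+\kappa$ with $\operatorname{Lip}(\nabla\kappa)\le\eta$. Every member has the required curvature and smoothness.

Let $P_t$ set the $t$-th coordinate to zero. For $\psi\in\mathcal C$, define $\hat m_{T+1}=1$ and
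$$
D_t=\hat m_{t+1}-\frac{\partial_t\psi}{c_t},\qquad
\hat m_t(u)=\frac{\hat m_{t+1}(u)}{2}+\frac{\operatorname{sgn}u_t}{2}\big(D_t(u)-D_t(P_tu)\big).\tag{15}
$$
Then define
$$
\mathcal T\psi=-\tfrac12\|u\|^2+\sum_{t=1}^Tc_t\,\mathcal E_t\hat m_{t+1}.
$$

We first show that $\mathcal T$ maps $\mathcal C$ into itself. The function $D_t-D_t\circ P_t$ vanishes on $u_t=0$. Multiplying it by $\operatorname{sgn}u_t$ therefore does not increase its Lipschitz constant, as one sees by splitting a segment where it crosses that hyperplane. Since $\partial_t\psi$ is $2$-Lipschitz,
$$
\operatorname{Lip}(\hat m_t)\le\tfrac32\operatorname{Lip}(\hat m_{t+1})+2/c_t.
$$
As $\epsilon\le1/3$, backward induction gives $\operatorname{Lip}(\hat m_t)\le4/c_t$. By Lemma 1(a), the gradient of the sum in $\mathcal T\psi$ has Lipschitz constant at most
$$
\sum_{t<T}4Kc_t/c_{t+1}\le4KT\epsilon\le\eta.
$$

We next find a fixed point. Let $\mathcal Z_j$ be the set of vectors with at most $j$ nonzero coordinates. Suppose two members of $\mathcal C$ agree on $\mathcal Z_j$. Then their functions $\hat m_t$ agree on $\mathcal Z_j$, by backward induction on $t$:

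- If $u\in\mathcal Z_j$ and $u_t=0$, then (15) uses only $\hat m_{t+1}(u)$.
- If $u\in\mathcal Z_j$ and $u_t\ne0$, the line through $u$ in direction $t$ lies in $\mathcal Z_j$. So both $\hat m_{t+1}$ and $\partial_t\psi$ agree at $u$ and at $P_tu$.

By Lemma 1(c), the two images under $\mathcal T$ agree on $\mathcal Z_{j+1}$. Now start from $\psi^0=-\frac12\|u\|^2$ and put $\psi^{j+1}=\mathcal T\psi^j$. The functions $\psi^0$ and $\psi^1$ agree on $\mathcal Z_0=\{0\}$. Hence $\psi^T$ and $\psi^{T+1}$ agree on $\mathcal Z_T=\mathbb R^T$, and $\psi=\psi^T$ is a fixed point.

For this $\psi$, Lemma 1(b) gives $\partial_t\psi=c_t\hat m_{t+1}$ on $u_t=0$. Thus $D_t\circ P_t=0$, and (15) reduces to (6). So $\hat m_t=m_t$ and $\psi$ is balanced. The remaining claims follow from Theorem 3. ∎

Fisher consistency only requires correct decisions on histories that the learned regime reaches. Theorem 4 gives more: one strongly concave program recovers the sign and approximate size of every contrast, including those that follow earlier suboptimal actions.

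## V. Learning Optimal Regimes

Strong concavity also makes consistency quantitative.

**Corollary 2.** *Let $\psi$ be balanced and $\ell$-strongly concave, with an $L$-Lipschitz gradient. For any scores $f$, put*
$$
R=\frac{2L^2}{\ell\min_tc_t^2}\big(V_\psi^\star-V_\psi(f)\big).
$$
*Then $V^\star-V(f)\le\sqrt{TR}$. If, for some $C_0,\gamma>0$, the margin condition $\mathbb P(0<|\Delta_t|\le s)\le C_0s^\gamma$ holds for all $t$ and $s>0$, then*
$$
V^\star-V(f)\le(1+TC_0)\,R^{(1+\gamma)/(2+\gamma)}.
$$

*Proof.* By (13), $V_\psi^\star-V_\psi(f)\ge\frac\ell2\sum_t\mathbb E(f_t-f_t^\star)^2$. On the event $d_t\Delta_t<0$, (8) gives $|f_t-f_t^\star|\ge c_t|\Delta_t|/L$. Therefore
$$
\sum_t\mathbb E\big[\Delta_t^2\,\mathbf 1(d_t\Delta_t<0)\big]\le R.
$$
The first bound follows from (3) and the Cauchy–Schwarz inequality. For the second, splitting (3) at $|\Delta_t|=s$ gives the upper bound $TC_0s^{1+\gamma}+R/s$. Take $s=R^{1/(2+\gamma)}$. ∎

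Suppose each score is linear in a feature vector, with separate parameters for each stage. The sample objective $\frac1n\sum_iW_i\psi(U^{(i)})$ is then concave with a Lipschitz gradient. It is strongly concave whenever the weighted feature second-moment matrices are nonsingular. In that case gradient ascent converges geometrically to its global maximum [11], so the optimization error need not be assumed small.

More than two actions are handled by encoding each action as a distinct string of signs of a fixed length, and treating each sign as a stage. The proofs of Theorems 3 and 4 hold for every law $\mathbb P$, so unused strings may have probability zero. If an unused string is decoded, replacing it by an arbitrary action cannot decrease (1). The results thus cover all finite action sets, with actions decoded one sign at a time.

## VI. Numerical Example

We take the problem in equation (12) of [6]. Its total outcomes are $5,4,6,2$ for the action pairs $(+,+),(+,-),(-,+),(-,-)$. The optimal first action is $-1$, whereas the exponential surrogate selects $+1$ [6].

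Consider the first surrogate of Corollary 1. In the region $|y_+|<-x<y_-$, its stationarity equations are
$$
2-27y_+=0,\qquad 1-2y_--x=0,\qquad 1-43x-8y_-=0.
$$
Their solution lies in this region, so it is the global maximizer.

| History | Contrast | Score | Interval from (8) |
|---|---|---|---|
| Initial | $-1/17$ | $-1/13$ | $[-2/17,\,-2/51]$ |
| After $+1$ | $1/9$ | $2/27$ | $[2/27,\,2/9]$ |
| After $-1$ | $1/2$ | $7/13$ | $[1/3,\,1]$ |

All three decisions are optimal, including the one that follows the suboptimal first action.

## VII. Conclusions

We have shown that an optimal multi-stage regime can be obtained from a single strongly concave surrogate with a Lipschitz gradient. This regularity cannot be raised to $C^2$. For two stages, strict concavity is compatible with $C^\infty$ regularity, but no concave surrogate that is bounded above can be both analytic and consistent. The scores must also retain the history, even when the process is Markov.

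Two questions remain. The constant in Corollary 2 grows at least exponentially with $T$ for the surrogate of Theorem 4, and we have not determined the best possible dependence. Also, Theorem 2 concerns surrogates weighted by the total outcome, as in [4], [6], [7], and its proof uses first-stage rewards. It does not cover convex objectives that use the rewards in other ways.

## Appendix

### A. Proof of Theorem 2

Subtracting a constant, assume $\psi\le0$. We use the standard calculus of supergradients of finite concave functions [12, Secs. 23–24].

**A tied instance.** Begin with one initial state. Action $+1$ leads to state $j\in\mathbb Z$ with probability $p_j=2^{-|j|}/3$. Action $-1$ leads to a state $*$, with $p_*=1$. Let $a_z$ be the action leading to $z$. With $q_j=\operatorname{sgn}(j)2^{-|j|}$, set
$$
r_1=1,\qquad r_2(j,b)=1+bq_j,\qquad r_2(*,b)=\sum_jp_j(1+|q_j|).
$$
Both first actions are optimal. Up to a positive factor, (5) equals
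$$
\sum_{z,b}w(z,b)\,\psi(x,y_z;a_z,b),\qquad w(z,b)=p_z\big(r_1+r_2(z,b)\big).
$$

Define $\Psi_z(x)=\max_y\sum_b(w(z,b)/p_z)\,\psi(x,y;a_z,b)$. The ratios $w(z,b)/p_z$ lie in $[1,3]$. By coercivity, for each $x$ these maxima are attained in a bounded set that does not depend on $z$. The functions $\Psi_z$ are concave and locally bounded uniformly in $z$, and hence locally Lipschitz uniformly in $z$. Their weighted sum $\sum_zp_z\Psi_z$ tends to $-\infty$, so it has a maximizer $x$. Fix corresponding maximizers $y_z$.

Directional derivatives of this sum may be taken term by term, by dominated convergence. Hence its superdifferential is $\sum_zp_z\partial\Psi_z(x)$, and this set contains zero. Splitting each term over $b$ yields uniformly bounded supergradients $(\alpha_{zb},\beta_{zb})\in\partial\psi(x,y_z;a_z,b)$ with
$$
\sum_{z,b}w(z,b)\alpha_{zb}=0,\qquad \sum_bw(z,b)\beta_{zb}=0\quad\text{for every }z.\tag{16}
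$$

**Perturbations.** Let $h(j,b)$, $j\in\mathbb Z$, be a finitely supported array with $h(0,+)=h(0,-)$. For small $\varepsilon>0$, the weights $w+\varepsilon h$ can be realized by changing only the transition probabilities and $r_1$. Indeed, for $j\ne0$ the difference of the two weights determines $p_j$, and either weight then determines $r_1$. The probability $p_0$ absorbs the change in total mass, and $r_1$ at state $0$ is adjusted to match. In the perturbed instance, the advantage of action $+1$ is $\varepsilon\delta(h)$, where
$$
\delta(h)=h(0,+)+\sum_{j\ne0}h(j,\operatorname{sgn}j).
$$

We will use two equally likely initial states, each with its own perturbed weights, which share all second states. Give both the score $x$, and keep the scores $y_z$. Summing the supergradient inequalities shows that these scores maximize (5) provided that:

- (i) the weighted $\alpha$'s sum to zero for each initial state;
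- (ii) the weighted $\beta$'s, pooled over both initial states, sum to zero for each second state.

For arrays $h$ vanishing at $j=0$, write $\Gamma(h)=\sum_{j,b}h(j,b)\alpha_{jb}\in\mathbb R^{n_1}$.

**Case 1: some such $h$ has $\Gamma(h)=0$ and $\delta(h)\ne0$.** Give the initial states the weights $w\pm\varepsilon h$. Conditions (i) and (ii) follow from (16), and the two advantages have opposite signs.

**Case 2: there is no such $h$.** Then there is a linear functional $\lambda$ with $\delta=\lambda\circ\Gamma$ on these arrays. In particular,
$$
\lambda(\alpha_{jb})=\mathbf 1(b=\operatorname{sgn}j)\quad\text{for }j\ne0.
$$
For each sign $\sigma$, choose a subsequence $j\to\sigma\infty$ along which $(y_j,\alpha_{jb},\beta_{jb})$ converges to $(y^\sigma,\alpha_b^\sigma,\beta_b^\sigma)$ for both $b$. Then $g_b^\sigma=(\alpha_b^\sigma,\beta_b^\sigma)$ is a supergradient of $\psi(\cdot,\cdot;+,b)$ at $(x,y^\sigma)$, and
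$$
\beta_+^\sigma+\beta_-^\sigma=0,\qquad \lambda(\alpha_b^\sigma)=\mathbf 1(b=\sigma).\tag{17}
$$
Evaluating the two supergradient inequalities at $(x,y_0)$ and adding them gives
$$
\sum_b\psi(x,y_0;+,b)\le\sum_b\psi(x,y^\sigma;+,b).
$$
Since $y_0$ maximizes this sum, both inequalities are tight. Therefore each $g_b^\sigma$ is also a supergradient at $(x,y_0)$.

Call an array $k$ *proportional* if it is finitely supported, vanishes at $j=0$, and each $k(j,\cdot)$ is a multiple of $w(j,\cdot)$. The vector $\alpha_+^\sigma+\alpha_-^\sigma$ is a limit of the vectors $\sum_bw(j,b)\alpha_{jb}/(2p_j)$. Subspaces of $\mathbb R^{n_1}$ are closed. Hence there are proportional arrays $k^\sigma$, and an array $h$ vanishing at $j=0$, with
$$
\Gamma(k^\sigma)=\alpha_+^\sigma+\alpha_-^\sigma,\qquad \Gamma(h)=\alpha_-^--\alpha_-^+.
$$
By (17), $\delta(k^\sigma)=\delta(h)=1$.

Let $\iota(j,b)=\mathbf 1(j=0)$, and give the two initial states the weights
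$$
w+\varepsilon(\iota-k^+-h),\qquad w+\varepsilon(\iota-k^-+h).
$$
For the extra weight at $(0,+)$ and $(0,-)$, the first state uses the supergradients $g_+^+$ and $g_-^-$. The second uses $g_+^-$ and $g_-^+$.

Condition (i) follows by substituting the values of $\Gamma$. Condition (ii) holds at $j=0$ by (17). It holds at $j\ne0$ because $h$ cancels and the $k^\sigma$ are proportional, and nothing changes at $*$. The two advantages are $-\varepsilon$ and $+\varepsilon$, which completes the proof. ∎

### B. Technical Lemma for the Proof of Theorem 4

The lemma uses the classical device of smoothing at a scale proportional to the distance from a boundary; see, e.g., [13, Ch. VI]. We add a thresholding step that keeps the different hyperplanes from interfering.

**Lemma 1.** *There are a constant $K=K(T)>0$ and linear operators $\mathcal E_t$, mapping Lipschitz functions on $\mathbb R^T$ to $C^1$ functions, with the following properties.*

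*(a) $\operatorname{Lip}(\nabla\mathcal E_tg)\le K\operatorname{Lip}(g)$.*

*(b) $\partial_t\mathcal E_tg=g$ on $u_t=0$, and $\partial_s\mathcal E_tg=0$ on $u_s=0$ for every $s\ne t$.*

*(c) $\mathcal E_tg(u)=0$ if $u_t=0$. Otherwise, $\mathcal E_tg(u)$ depends only on the values of $g$ at vectors with fewer nonzero coordinates than $u$.*

*Proof.* Let $\Pi_t(u)$ have coordinates $\operatorname{sgn}(u_s)\max(|u_s|-|u_t|,0)$. This map is $(1+\sqrt T)$-Lipschitz, has $t$-th coordinate zero, and is the identity on $u_t=0$. Put $\bar g=g\circ\Pi_t$. Fix a smooth probability density $\rho$ supported in $[-\frac14,\frac14]^T$, and define
$$
F(w,\tau)=\tau\int\bar g(w+\tau z)\rho(z)\,dz,\qquad \mathcal E_tg(u)=F(u,u_t).
$$
For $\tau\ne0$, changing variables to $w+\tau z$ and differentiating the kernel gives
$$
\nabla_wF=-\int\bar g(w+\tau z)\nabla\rho(z)\,dz,
$$
$$
\partial_\tau F=\int\bar g(w+\tau z)\big[(1-T)\rho(z)-z\cdot\nabla\rho(z)\big]dz.
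$$
At $\tau=0$ these expressions equal $0$ and $\bar g(w)$, which are the partial derivatives of $F$ there. Both expressions are Lipschitz in $(w,\tau)$, with constants at most $\operatorname{Lip}(\bar g)$ times a number depending only on $T$. This proves (a). It also shows that $\partial_t\mathcal E_tg=g$ on $u_t=0$, and that the other partial derivatives vanish there.

Finally, suppose $u_t\ne0$ and $|u_s|\le|u_t|/2$. For $z$ in the support of $\rho$,
$$
|u_s+u_tz_s|\le\tfrac34|u_t|\le|u_t+u_tz_t|.
$$
So $\Pi_t(u+u_tz)$ has $s$-th coordinate zero and does not depend on $u_s$ in this range. This proves the rest of (b). It also shows that $g$ is evaluated only at vectors that vanish at coordinate $t$ and at every zero coordinate of $u$, which proves (c). ∎
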